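# Exact Rates for Structured Gene-Environment Interaction Analysis When a Smooth Main Effect Changes Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured gene-environment (G-E) interaction analysis writes each interaction as a main genetic effect times a multiplier. It then smooths the multiplier along the chromosome, in place of the interaction itself. The two choices have been reported to behave similarly. We show that they can have different convergence rates, and we determine the exact loss.

We consider $p$ adjacent SNPs, Gaussian errors, a well-conditioned design and the spline penalty. The effects follow fixed $C^2$ curves with simple, distinct, interior zeros. The effective sample size $N$ satisfies $1\ll p\ll N$. Smoothing the interactions gives mean squared error $O(N^{-4/5})$. So does smoothing the multipliers, if the main effect keeps one sign.

If the main effect changes sign, the best error of the multiplier estimator over all tuning parameters passes through five regimes. For $p\le N^{7/16}$, no tuning improves on the order of unpenalized least squares. For $p\ge N^{2/3}$, the best order is exactly $N^{-1/2}$, even when the true effects are linear. A weaker polynomial lower bound holds at every stationary point.

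## 1 Introduction

Joint G-E interaction analysis can use two kinds of prior information. The first is hierarchy: an interaction should enter the model only together with its main genetic effect. The second is adjacency: neighboring SNPs are expected to have similar effects. Wu, Zhang and Ma (2020) combine the two. Following Choi, Li and Zhu (2010), they write the interactions with the $k$th E factor as $\eta_k=\beta\odot\gamma_k$, where $\beta$ contains the main effects. They then put sparsity and roughness penalties on $\beta$ and $\gamma_k$.

Each ingredient has its own theory. Oracle inequalities and minimax rates under hierarchy are given by She, Wang and Jiang (2018) and Ye and Yang (2019). Sparse regression with a quadratic roughness penalty is studied by Hebiri and van de Geer (2011) and Guo et al. (2016). Quadratic penalties on the factors of a Hadamard product appear in Hoff (2017), including spatially structured ones, and in Kolb et al. (2023). For the combined estimator, the closest result known to us is that of Wu, Zhang and Ma. With $s$ nonzero effects and light smoothing, they obtain a local minimizer with error $O_P(\sqrt{s/n})$, which is the rate of least squares on the true support.

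These results do not say how much is gained by smoothing the multiplier. Wu, Zhang and Ma choose $\gamma_k$ over $\eta_k$ for tractability and report similar numerical results for the two. However, $\gamma_k=\eta_k/\beta$ is a ratio. It has a pole wherever a smooth main effect crosses zero and the interaction does not. This can happen while the hierarchy holds at every SNP.

In this article, we find the cost of such a crossing for smooth effects, Gaussian errors and a well-conditioned design. We prove matching upper and lower bounds for the nonconvex estimator as a function of both tuning parameters, with no logarithmic gap. The bounds hold for each fixed set of effect curves satisfying our conditions. They also hold simultaneously over the tuning parameters, so choosing these by BIC or cross-validation cannot avoid the loss.

## 2 Methods

There are $n$ subjects, $q\ge1$ E factors and $p$ SNPs in physical order. The model is
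$$
Y=Z\alpha+X\beta+\sum_{k=1}^qW^{(k)}\eta_k+\varepsilon,\qquad W^{(k)}_{ij}=Z_{ik}X_{ij}.
$$
Write $\eta_k=\beta\odot\gamma_k$ and $\theta=(\beta,\gamma_1,\dots,\gamma_q)$. With $\alpha$ profiled out, the objective of Wu, Zhang and Ma is
$$
\begin{aligned}
Q(\theta)={}&\min_\alpha\frac1{2n}\Big\|Y-Z\alpha-X\beta-\sum_kW^{(k)}\eta_k\Big\|_2^2+\sum_j\rho(|\beta_j|)+\sum_{k,j}\rho(|\gamma_{kj}|)\\
&+\frac{\lambda_2}2\Big(\beta'J\beta+\sum_k\gamma_k'J\gamma_k\Big).
\end{aligned}
$$
Here $\rho(x)=\int_0^x(\lambda_1-y/r)_+\,dy$ is the minimax concave penalty (MCP), and
$$
x'Jx=\sum_{j=2}^{p-1}(x_{j+1}-2x_j+x_{j-1})^2 .
$$

**Two ways of smoothing.** We call $Q$ the *ratio criterion*. Replacing each $\gamma_k'J\gamma_k$ by $\eta_k'J\eta_k$ gives the *product criterion*. Both enforce the hierarchy. With $\Theta=(\beta,\eta_1,\dots,\eta_q)$ and true value $\Theta^0$, we compare them through
$$
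E(\theta)=p^{-1}\|\Theta-\Theta^0\|_2^2 .
$$

### 2.1 Computation

Under either criterion, the smooth part is quadratic in $\beta$ for fixed $\gamma$, and conversely. Coordinate descent therefore applies to both, but it need not find a global minimizer.

We call $\theta$ *stationary* if, for each coordinate $x$, the partial derivative of the smooth part equals $-\rho'(|x|)\operatorname{sgn}(x)$ when $x\ne0$ and lies in $[-\lambda_1,\lambda_1]$ when $x=0$. All local minimizers and all coordinatewise minimizers are stationary.

### 2.2 Statistical properties

Let $U$ be $(X,W^{(1)},\dots,W^{(q)})$ with its projection on the columns of $Z$ removed. Let $\sigma^2$ be the error variance, which may depend on $n$. Define
$$
\Sigma=U'U/n,\qquad N=np/\sigma^2,\qquad \lambda=\lambda_2/p^4 .
$$
Thus $N$ is the effective sample size for estimating an effect curve. We use three conditions.

**(C1)** The design is fixed and $\varepsilon\sim\mathcal N(0,\sigma^2I)$. The eigenvalues of $\Sigma$ lie between two positive constants.

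**(C2)** For fixed $f,g_1,\dots,g_q\in C^2[0,1]$, we have $\beta_j^0=f(j/p)\neq0$ and $\eta^0_{kj}=g_k(j/p)$. The product $fg_1\cdots g_q$ has only simple zeros, none of them at $0$ or $1$.

**(C3)** The numbers $q$ and $r>0$ are fixed. As $n\to\infty$, $p\to\infty$ and $p/N\to0$.

Condition (C1) allows correlated SNPs but requires $(q+1)p\le n$. Condition (C2) describes one associated region, and the true $\theta^0$ has $\gamma^0_{kj}=\eta^0_{kj}/\beta^0_j$. The requirement on the zeros of the product holds for an open dense set of $C^2$ curves. Under (C2), $f$ has a zero exactly when it changes sign. Constants in $\lesssim$ and $\asymp$ depend only on the curves, $q$, $r$ and the eigenvalue bounds.

Define
$$
b=\min\{\lambda^{3/11},(\lambda p^{5/2})^{6/7}\},\qquad u=\frac{\lambda^{-1/4}}N,\qquad v=\min\{(N^2\lambda)^{-3},(p/N)^{3/2}\}.
$$

**Theorem 1.** *Assume (C1)–(C3), and suppose that $f$ changes sign. There is $c_0>0$ such that the following holds with probability tending to one. For all $0\le\lambda_1\le c_0$ and $p^{-4}\le\lambda\le c_0$, the ratio criterion has a global minimizer, and every global minimizer satisfies*
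$$
E(\hat\theta)\asymp\Psi:=b+u+v+\lambda_1^3 .
$$

All proofs are in the Appendix. The term $u$ is the usual variance of a smoothing spline. The squared bias $b$ replaces the usual bound $\lambda$. The term $v$ measures overfitting near the sign change.

The mechanism is as follows. To keep $\eta_k$ away from zero, both factors must change sign within a short window. At error level $e$, the cheapest way to arrange this is to flatten $\beta$ and inflate $\gamma_k$ over a much longer window, of length $e^{1/3}$. There, small changes in $\beta$ produce large changes in $\eta_k$, so noise is fitted at little cost. On a fine grid this creates at least of order $1/e$ degrees of freedom. Balancing $e$ against $1/(Ne)$ gives $N^{-1/2}$.

**Theorem 2.** *Assume (C1)–(C3), and suppose that $f$ changes sign. With probability tending to one, the infimum of $E(\hat\theta)$ over all $\lambda_1,\lambda_2\ge0$ and all global minimizers of the ratio criterion is of exact order $\psi$, given below. This order is attained with $\lambda_1=0$ and the listed $\lambda$.*

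| Range of $p$ | $\psi$ | $\lambda$ |
|---|---|---|
| $p\le N^{7/16}$ | $p/N$ | $0$ |
| $N^{7/16}\le p\le N^{12/23}$ | $p^{15/31}N^{-24/31}$ | $(N\psi)^{-4}$ |
| $N^{12/23}\le p\le N^{15/23}$ | $N^{-12/23}$ | $\psi^{11/3}$ |
| $N^{15/23}\le p\le N^{2/3}$ | $(p/N)^{3/2}$ | $\psi^{11/3}$ |
| $p\ge N^{2/3}$ | $N^{-1/2}$ | $N^{-11/6}$ |

The next result supplies the benchmark.

**Theorem 3.** *Assume (C1)–(C3), and take $\lambda=N^{-4/5}$ and $0\le\lambda_1\le c_0$ for a small constant $c_0$. Consider either the product criterion, or the ratio criterion when $f$ has no zero. With probability tending to one, every $\theta$ at which the criterion is no larger than at $\theta^0$ satisfies*
$$
E(\theta)\lesssim N^{-4/5}+\lambda_1^2(\lambda_1+1/p).
$$

The rate $N^{-4/5}$ is the classical one for twice differentiable curves (Stone, 1982). Suppose that $p\gg N^{1/5}$, so that it is faster than the least squares rate $p/N$. Then Theorems 2 and 3 show that, under (C1)–(C3), the ratio estimator can attain it if and only if the main effect keeps one sign.

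Stopping at a local solution does not remove the loss.

**Theorem 4.** *Assume (C1)–(C3), and suppose that $f$ changes sign. With probability tending to one, for all $\lambda_1,\lambda_2\ge0$, every stationary point of the ratio criterion satisfies*
$$
E(\theta)\gtrsim\min\{p/N,\ p^{16/27}N^{-8/9},\ N^{-24/43}\}.
$$

## 3 Examples

The examples are analytic. In each, (C1)–(C3) hold and $f$ changes sign.

**Fixed error variance.** Here $N\asymp np$. For $p\le n^{7/9}$, the best tuned ratio estimator has $\|\hat\Theta-\Theta^0\|_2\asymp\sqrt{p/n}$. In this range, no tuning improves the order obtained by Wu, Zhang and Ma. The product criterion improves on it as soon as $p\gg n^{1/4}$.

**Fixed signal-to-noise ratio.** Here $\sigma^2\asymp p$ and $N\asymp n$. For $n^{2/3}\le p\ll n$, the best tuned ratio estimator has $E\asymp n^{-1/2}$, against $O(n^{-4/5})$ for the product criterion. With $\lambda_1=0$ and the usual spline tuning $\lambda=n^{-4/5}$, it has $E\asymp n^{-12/55}$.

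**Linear effects.** Take $q=1$, $g_1\equiv1$ and $f(t)=t-t_0$, with $t_0\in(0,1)$ irrational. With $\lambda_1=0$ and $\lambda_2\to\infty$, the product estimator becomes least squares on four parameters, so $E=O_P(1/N)$. The ratio estimator is still limited to $\psi$.

## 4 Discussion

In the setting studied here, the roughness penalty is better placed on the interactions. This preserves both the hierarchy and the blockwise quadratic form of the problem. In the SNP simulations reported by Wu, Zhang and Ma, all nonzero main effects are positive, so no crossing occurs in them.

Our analysis covers the spline penalty on one associated region. It does not treat $p>n$, long stretches of null SNPs, or network penalties. The rates are asymptotic, and we have not measured the loss by simulation. Theorem 4 matches Theorem 2 for $p\le N^{3/11}$, and we do not know whether it is sharp for larger $p$.

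## Appendix

The upper bounds use the standard basic inequality and chaining (van de Geer, 2000). The lower bound of Theorem 1 compares the noise that can be fitted near the truth with what can be fitted farther away, in the spirit of Chatterjee (2014). The estimates specific to a sign change are Lemmas 1–3.

### Notation and preliminary facts

Throughout, $n$ is large, $e_0$ is a small constant, and $c_0$ is chosen small after $e_0$. Put
$$
t_j=j/p,\qquad\nu=N^{-1/2},\qquad\tau=\lambda_1,\qquad m=\tau^2(\tau+1/p).
$$
We use $\langle x,y\rangle=x'y/p$, its norm $\|\cdot\|$, and the restriction $\|\cdot\|_I$ to a set of SNPs $I$. The measure of $I$ is $|I|=\#I/p$.

Let $\Delta=\Theta-\Theta^0$, so that $E=\|\Delta\|^2$. Let $|\Delta_j|$ be the Euclidean norm of the $q+1$ errors at SNP $j$. For $1<j<p$, put $D^2x_j=p^2(x_{j+1}-2x_j+x_{j-1})$. Define
$$
R=\|D^2\beta\|^2+\sum_k\|D^2\gamma_k\|^2,
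$$
and let $R_I$ be the part of this sum over $I$. Let $M$ be $2/p$ times the sum of the MCP terms. Up to an additive constant, $2Q/p$ equals
$$
F(\theta)=\langle\Delta,\Sigma\Delta\rangle-2\langle\xi,\Delta\rangle+\lambda R+M(\theta)-M(\theta^0),\qquad \xi=U'\varepsilon/n .
$$
A vector belonging to one block of $\Theta$ is identified with its extension by zeros.

The decreasing function $B_*(e)=e^{-1/6}\max(e,1/p)^{-5/2}$ satisfies
$$
\lambda B_*(b)=b,\qquad B_*(e)\ge e^{-5/3}\quad\text{for }p^{-5/3}\le e\le1.\tag{A1}
$$

We use four elementary facts, in which $I$ is an interval.

**(F1)** The slopes $p(x_{j+1}-x_j)$ vary on $I$ by at most $|I|^{1/2}\|D^2x\|_I$, by Cauchy–Schwarz. So on $I$, the vector $x$ is within $|I|^{3/2}\|D^2x\|_I$ of its affine interpolant through any two points of $I$.

**(F2)** If $|x_j|\le a$ on $I$ outside a set of measure at most $\mu\le|I|/6$, then
$$
\max_I|x|\lesssim a+\mu^{3/2}\|D^2x\|_I .
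$$
Indeed, suppose there are $k\ge1$ exceptional indices. Every index lies in a subinterval of $6k$ points. Apply (F1) to nonexceptional points in its two outer thirds.

**(F3)** In $\|\cdot\|_I$, the distance from $\beta\odot\gamma_k$ to the quadratics is at most
$$
C|I|^2\big(\max_I|\beta|+\max_I|\gamma_k|\big)R_I^{1/2}.
$$
This follows from (F1) by multiplying the two chords through the endpoints.

**(F4)** If $x$ samples a $C^2$ function, then $\|D^2x\|^2\le\int(x'')^2$. This is Jensen's inequality, since $D^2x_j$ averages $x''$ against a tent kernel.

A *bump* on an interval of at least 20 points is a rescaling of one fixed smooth function with values in $[0,1]$. It is supported in the middle half and equals 1 on the middle quarter.

**The event $\Omega$.** For orthonormal $x_1,\dots,x_d$, the vector $z=(\langle\xi,x_i\rangle/\nu)_i$ is centered Gaussian. Its covariance has eigenvalues between the constants of (C1). An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/2L^2)$ (Boucheron et al., 2013, Theorem 5.6). Hence, for any polynomial number in $p$ of deterministic families, the following hold simultaneously with probability tending to one:
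$$
\|z\|_2\lesssim\sqrt d+\sqrt{\log p};\qquad \|z\|_1\gtrsim d\ \text{ and }\ \|z\|_4\lesssim d^{1/4}\quad\text{if }d\ge\log^2p.\tag{A2}
$$
These three norms are unnormalized.

Let $\Omega$ be this event for the families used below. They are indexed by grid intervals, cell sizes and the parameters $(e,B)$ of Lemma 2. Those parameters are always rounded up to powers of two, which affects only constants, and $B\lesssim p^4$. So there are polynomially many families, whatever the tuning. All remaining arguments are deterministic on $\Omega$. In particular, $\|\xi\|^2\lesssim p/N\to0$.

**Chaining.** Let $V_l$ consist of the vectors on $I$ that are quadratic on each cell after $l$ bisections. Suppose that $x$ is supported on $I$ in one block, that $\|x\|^2\le e$, and that $\operatorname{dist}(x,V_l)\le A(2^{-l}|I|)^2$ for $l\ge l_0$.

Expand $x$ into its projection on $V_{l_0}$ and $O(\log p)$ successive differences of projections. By (A2), the projection of $\xi$ on $V_l$ has norm $\lesssim\nu(2^{l/2}+\sqrt{\log p})$. With $h=2^{-l_0}|I|$, summation gives
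$$
|\langle\xi,x\rangle|\lesssim\nu\{\sqrt e\log^2p+(|I|/h)^{1/2}(\sqrt e+Ah^2)\}.\tag{A3}
$$
If the hypothesis holds for all $l\ge0$, optimizing over $l_0$ gives
$$
|\langle\xi,x\rangle|\lesssim\nu\{\sqrt e\log^2p+e^{3/8}A^{1/4}|I|^{1/2}\}.\tag{A4}
$$

### Auxiliary lemmas

The first two lemmas show that $B_*(e)$ is the order of the least roughness compatible with error $e$.

**Lemma 1.** *If $f$ has a zero, $p^{-5/3}\le e\le e_0$ and $E(\theta)\le e$, then $R\gtrsim B_*(e)$.*

*Proof.* Write $\gamma,\eta,g$ for $\gamma_1,\eta_1,g_1$, and let $f(t_0)=0$. After changing signs, $f'(t_0)>0$ and $g\ge2a>0$ near $t_0$. Put $w=\max(e,1/p)$ and $L=Ke^{1/3}$, with $K$ a large constant. Since $w\le e^{3/5}$, the ratio $w/L$ is small. Let $I$ be the set of indices within $3L$ of $t_0$.

In each of the intervals $t_0\pm[L,2L]$, the indices with $|\Delta_j|>|\beta_j^0|/2$ have measure $\lesssim e/L^2=L/K^3$. So each interval contains an index with $|\Delta_j|\le|\beta^0_j|/2$. At these two indices, $\beta_j$ and $\gamma_j$ have the sign of $t_j-t_0$ and are $O(1/L)$. By (F1), all slopes of $\beta$ and $\gamma$ on $I$ are bounded in absolute value by
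$$
S=C(L^{-2}+L^{1/2}R^{1/2}).
$$

The indices of $I$ with $\eta_j<a$ have measure $O(e)$. At all others, $\beta_j$ and $\gamma_j$ have the same sign. Between the two indices just found, there are therefore $i<j$ with
$$
t_j-t_i\lesssim w,\qquad \beta_i,\gamma_i<0<\beta_j,\gamma_j,\qquad\eta_j\ge a .
$$

Let $\bar\beta,\bar\gamma$ be the affine interpolants through $i$ and $j$. Choose a constant $K'$ with $K'^2a\ge\|g\|_\infty+2$. For $t\ge t_j+K'(t_j-t_i)$, each interpolant is at least $K'$ times its value at $t_j$. Hence $\bar\beta\bar\gamma\ge\|g\|_\infty+2$ there.

This range contains an index $l$ with $t_l-t_j\lesssim w$ and $|\Delta_l|\le1$. At $l$, both factors and both interpolants are $O(Sw)$. The interpolation errors are $O(w^{3/2}R^{1/2})$ by (F1). Thus
$$
1\le|\bar\beta(t_l)\bar\gamma(t_l)-\beta_l\gamma_l|\lesssim w^{5/2}SR^{1/2}.
$$
Dividing by $w^{5/2}L^{1/2}$ and using (A1) gives
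$$
B_*(e)\lesssim L^{-5/2}R^{1/2}+R\lesssim\{B_*(e)R\}^{1/2}+R .
$$
The claim follows. ∎

**Lemma 2.** *Suppose that $f$ has a zero, $p^{-9/7}\le e\le e_0$ and $B\ge B_*(e)$. There is a deterministic $\theta^*(e,B)$ with $E\lesssim e$ and $R\lesssim B$. It agrees with $\theta^0$ at distance more than $2e^{1/3}$ from the zeros of $f$. On some interval of measure $\asymp e^{1/3}$, it has $|\gamma_k^*|\asymp\sqrt{eB}\ge1$ for every $k$.*

*Proof.* Put $L=e^{1/3}$, $w=\max(e,1/p)$ and $S=\sqrt{BL}$. By (A1), $SL^2\ge1$. We treat each zero $t_0$ separately, and may assume $f'(t_0)>0$. Let $t_*$ be a midpoint of adjacent grid points within $1/p$ of $t_0$, and put $x=t-t_*$.

Fix smooth functions $\chi_0,H$ with values in $[0,1]$. The function $\chi_0$ equals 1 on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. The function $H$ equals 0 on $[-\frac14,\frac14]$ and 1 outside $(-\frac12,\frac12)$. With $\chi=\chi_0(x/L)^2$, define for $|x|\le L$
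$$
\phi=\chi Sx+\frac{1-\chi}f,\qquad\beta^*=\frac{H(x/w)}\phi,\qquad\gamma_k^*=g_k\phi .
$$
A fraction with zero numerator is read as zero. Elsewhere, use $f$ and $g_k/f$. On $L/2\le|x|\le L$, the two terms of $\phi$ have the same sign, so
$$
|\phi|\gtrsim\max(\chi SL,1/L).\tag{A5}
$$
On $L/4\le x\le L/2$, we have $|\gamma_k^*|\asymp SL=\sqrt{eB}$.

*Error.* The interaction $\eta_k^*=H(x/w)g_k$ is wrong only where $|x|<w/2$. There are no such grid points if $w=1/p$. Otherwise they have measure $O(e)$.

For the main effect, (A5) and a sum of $(Sx)^{-2}$ over grid points with $|x|\ge w/4$ give
$$
\|\beta^*-\beta^0\|^2\lesssim L^3+(S^2w)^{-1}\le e+w^{3/2}e^{-1/6}\le2e .
$$
The last step uses $e\ge p^{-9/7}$.

*Roughness.* We apply (F4). On $|x|\le L$, we have $|\phi^{(i)}|\lesssim SL^{1-i}$ for $i\le2$. Outside, the pole of $g_k/f$ contributes $O(L^{-5})$. So
$$
\int(\gamma_k^{*\prime\prime})^2\lesssim S^2/L+L^{-5}\lesssim B .
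$$
On $|x|\le L/2$, scaling gives $\int(\beta^{*\prime\prime})^2\lesssim S^{-2}w^{-5}=B_*(e)^2/B\le B$.

On $L/2\le|x|\le L$, the inequality $\chi'^2\lesssim\chi/L^2$ and (A5) give
$$
\phi'^2\lesssim\chi S^2+L^{-4}\lesssim(S/L)|\phi| .
$$
Hence $|(1/\phi)''|\lesssim(S/L)\phi^{-2}\lesssim SL$. This region contributes $O(S^2L^3)=O(B)$. ∎

**Lemma 3.** *Suppose that $E\le e\le e_0$ and $R\le B$, where $B\ge1$. If $f$ has a zero, suppose also that $e\ge p^{-2}$. Then*
$$
|\langle\xi,\Delta\rangle|\lesssim\nu\{\sqrt e\log^3p+e^{3/8}B^{1/8}+e^{2/3}\min(B,p^2)^{1/4}\}.
$$

*Proof.* For the main effects, use (F1) and (A4) with $A\lesssim\sqrt B$. Now fix one interaction block and drop the index $k$.

Put $L=Ke^{1/3}$ with $K$ large. Partition the indices into intervals of two kinds:

- Each zero $t_0$ has a *core* $|t-t_0|\le L$, which is assigned the scale $s=L$.
- For each $s=L,2L,4L,\dots\lesssim1$, there are $O(1)$ *shells* of measure $\asymp s$ on which $|f|\asymp s$.

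If $f$ has no zero, there is a single shell, with $s=1$. There are $O(\log p)$ intervals, each with at least $\log^2p$ points. We prove the bound first with $B$, and then with $p^2$, in place of the minimum.

*First bound.* If $|\Delta_j|\le|\beta^0_j|/2$, then $|\beta_j|\lesssim1$ and $|\gamma_j|\lesssim1/|\beta_j^0|$. In a shell, this condition fails on a set of measure $O(e/s^2)$. In a core, we also count the indices within $L/20$ of the zero as exceptional. In either case (F2) applies and gives
$$
\max_I|\gamma|\lesssim s^{-1}+e^{3/2}s^{-3}\sqrt B .
$$
Next, apply (F2) to $\beta-\beta^0$ on all indices, with $a=\max\{1,(e^3B)^{1/8}\}$ and $\mu=e/a^2$. This gives $\max|\beta|\lesssim1+(e^3B)^{1/8}$.

By (F3) and the smoothness of $g$, (A4) applies to $\eta-\eta^0$ on $I$ with
$$
A\lesssim\sqrt B\{s^{-1}+e^{3/2}s^{-3}\sqrt B+(e^3B)^{1/8}\}.
$$
Its last term is then at most a constant times
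$$
(e^3B)^{1/8}s^{1/4}+e^{3/4}B^{1/4}s^{-1/4}+(e^3B)^{5/32}s^{1/2}.
$$
Sum over the scales, using $s\ge e^{1/3}$ and $y^{5/32}\le y^{1/8}+y^{1/4}$. The sum is $O(e^{3/8}B^{1/8}+e^{2/3}B^{1/4})$.

*Second bound.* By (A2) and Cauchy–Schwarz, a core contributes $O(\nu\sqrt{epL})=O(\nu e^{2/3}p^{1/2})$.

For a shell, put $h=(es^2/B)^{1/4}\lesssim s$, so that $\sqrt{es/h}=e^{3/8}B^{1/8}s^{1/4}$. If $h<1/p$, the shell contributes $O(\nu\sqrt{eps})=O(\nu\sqrt{es/h})$.

Otherwise, bisect the shell into cells of measure $\asymp h$. Discard a cell $I'$ if $\|\Delta\|_{I'}^2>cs^2h$ or $h^3R_{I'}>s^2$, where $c$ is a small constant. The discarded cells have total measure
$$
\lesssim e/s^2+h^4B/s^2\lesssim e/s^2 .
$$
By Hölder's inequality and the fourth-moment bound in (A2), they contribute
$$
\lesssim\sqrt e\,(e/s^2)^{1/4}\,\nu p^{1/2}s^{1/4}=\nu p^{1/2}e^{3/4}s^{-1/4}.
$$

On the other cells, (F2) gives $|\beta|\lesssim1$ and $|\gamma|\lesssim1/s$. Set $\eta-\eta^0$ to zero on the discarded cells, and apply (A3) with $A\lesssim\sqrt B/s$. Since $Ah^2\lesssim\sqrt e$, the contribution is $O(\nu\sqrt e\log^2p+\nu\sqrt{es/h})$. Summing over $s$ completes the proof. ∎

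**Lemma 4.** *Let $\tau\le c_0$.*

*(a) For each $\delta>0$, there is $C_\delta$ such that $M(\theta)-M(\theta^0)\ge-\delta E-C_\delta\sqrt{mE}$ for all $\theta$.*

*(b) If $\gamma_{kj}=\gamma^0_{kj}$ whenever $|\gamma^0_{kj}|<r\tau$, then $M(\theta)-M(\theta^0)\lesssim\sqrt{mE}$.*

*Proof.* The function $\rho$ is $\tau$-Lipschitz and is constant, equal to $r\tau^2/2$, beyond $r\tau$. In (b), only main effects with $|f(t_j)|<r\tau$ can increase $M$. They have measure $O(\tau+1/p)$, so Cauchy–Schwarz proves the claim.

In (a), only coordinates of absolute value below $r\tau\le1$ can decrease $M$. If $\gamma_{kj}$ is such a coordinate, then
$$
|g_k(t_j)-f(t_j)\gamma_{kj}|\le2|\Delta_j|.\tag{A6}
$$
Suppose first that $|f|$ and all $|g_k|$ exceed $K\tau$ at $t_j$, with $K$ large. A decrease then requires $|\Delta_j|\gtrsim K\tau$, so it is $O(|\Delta_j|^2/K^2)$. Choose $K$ so that these indices contribute at most $\delta E$.

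The remaining indices have measure $O(K(\tau+1/p))$. By Cauchy–Schwarz, it suffices to show that the decrease at each of them is $O(\tau|\Delta_j|)$. This is clear for $\beta_j$. For $\gamma_{kj}$, note that $|f|+|g_k|\ge c$ by (C2). If $|f(t_j)|\ge c/2$, then (A6) gives $|\gamma_{kj}-\gamma_{kj}^0|\lesssim|\Delta_j|$. Otherwise it gives $|\Delta_j|\gtrsim1$. Either is enough. ∎

**Lemma 5.** *Suppose that $f$ has a zero and that $\theta$ is stationary, with $E\le1$. Put $T=\sqrt E+\nu\sqrt{\log p}$ and $h=\max(\lambda^{1/4},1/p)$.*

*(a) $\lambda R\lesssim T$.*

*(b) If $\max(\tau,\lambda)>c_0$, then $E\gtrsim1$.*

*(c) If $h\le p^{-1/4}$, then $E\gtrsim1/(Nh)$.*

*Proof.* (a) Differentiating $F$ along the scaling $\beta\mapsto(1+t)\beta$ gives
$$
\lambda\|D^2\beta\|^2+\frac1p\sum_j\rho'(|\beta_j|)|\beta_j|=\langle\xi-\Sigma\Delta,\Theta^0+\Delta\rangle\lesssim T.\tag{A7}
$$
Scaling $\gamma_k$ gives $\lambda\|D^2\gamma_k\|^2\lesssim T$ in the same way, since $\rho'\ge0$.

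(b) We may assume that $E$ is below a small constant. If $\lambda>c_0$, Lemma 1 and (a) give $T\gtrsim1$.

Suppose instead that $\tau>c_0$. Since $f$ has a simple zero and $E$ is small, a fixed proportion of the $|\beta_j|$ lie in $[c,rc_0/2]$. On this range $\rho'\ge c_0/2$, so (A7) gives $T\gtrsim1$. In both cases $E\gtrsim1$, because $\nu\sqrt{\log p}\to0$.

(c) We may assume that $\tau\le c_0$ and $E\le1/(Nh)\le p/N$. Fix an interval on which $f$ and $g_1$ are bounded away from zero. In it, take $d\asymp1/h$ disjoint cells of $\lceil20ph\rceil$ points, with bumps $\omega_i$. Call a cell *good* if $|\beta_j-\beta^0_j|\le|\beta_j^0|/2$ throughout it.

By (F2), a cell $I$ is good if $h^{-1}\|\beta-\beta^0\|_I^2$ and $h^3\|D^2(\beta-\beta^0)\|_I^2$ are both below a small constant. The proportion of other cells is therefore
$$
\lesssim E+h^4\|D^2(\beta-\beta^0)\|^2=o(1).
$$
Here we used (a) if $h=\lambda^{1/4}$, and $\|D^2x\|\le4p^2\|x\|$ if $h=1/p$.

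Let $\xi_1$ be the block of $\xi$ belonging to $\eta_1$. Put
$$
x=\sum_{i\text{ good}}\operatorname{sgn}(\langle\xi_1,\beta^0\odot\omega_i\rangle)\,\omega_i .
$$
Apply (A2) to the normalized vectors $\beta^0\odot\omega_i$. By Cauchy–Schwarz, removing $o(d)$ coordinates lowers $\|z\|_1$ by $o(d)$. Hence $\langle\xi_1,\beta^0\odot x\rangle\gtrsim\nu h^{-1/2}$. Replacing $\beta^0$ by $\beta$ changes this by at most $\|\xi\|\sqrt E\lesssim\sqrt E$.

Stationarity in $\gamma_1$ gives
$$
\langle\xi_1,\beta\odot x\rangle=\langle(\Sigma\Delta)_1,\beta\odot x\rangle+\langle\zeta,x\rangle+\lambda\langle D^2\gamma_1,D^2x\rangle,
$$
where $|\zeta_j|\le\tau\,1\{|\gamma_{1j}|<r\tau\}$. On good cells, $|\gamma_{1j}-\gamma^0_{1j}|\lesssim|\Delta_j|$. Since $|\gamma^0_{1j}|\gtrsim1$ there, also $|\zeta_j|\lesssim|\Delta_j|$. So the first two terms on the right are $O(\sqrt E)$. After summation by parts, the third is
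$$
\lambda\langle\gamma_1-\gamma_1^0,D^2D^2x\rangle+\lambda\langle D^2\gamma_1^0,D^2x\rangle\lesssim\sqrt E+\lambda h^{-2}.
$$

If $E\ge h$, then $\lambda h^{-2}\le h^2\le\sqrt E$. If $E<h$, Lemma 1 with $e=h$ gives $R\gtrsim h^{-2}$, so $\lambda h^{-2}\lesssim T$ by (a). Thus $\nu h^{-1/2}\lesssim T$. Since $\log p=o(1/h)$, this proves (c). ∎

### Proof of Theorem 1

In the stated range, $b\ge p^{-9/7}$, $m\lesssim\tau^3+b$, and $\Psi$ is small. Also $N\Psi\ge p^{1/4}$, as is seen from $u$ if $\lambda\le1/p$ and from $b$ otherwise.

Put $v_1=(N^2\lambda)^{-3}$ and $v_2=(p/N)^{3/2}$. Then
$$
\nu\lambda^{-1/8}=u^{1/2},\qquad\nu\lambda^{-1/4}=v_1^{1/12},\qquad\nu p^{1/2}=v_2^{1/3}.
$$
Suppose that $E\le x\Psi$ and $\lambda R\le y\Psi$, with $y\ge1$ and $p^{-2}\le x\Psi\le e_0$. Lemma 3 gives
$$
|\langle\xi,\Delta\rangle|\lesssim\Psi\,(x^{3/8}+x^{2/3})\,y^{1/4}.\tag{A8}
$$

**Upper bound.** Let $\theta^\dagger=\theta^*(b,b/\lambda)$. By (A1), (A2) and Lemmas 2 and 4(b),
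$$
F(\theta^\dagger)\lesssim b+\nu\sqrt{b\log p}+\sqrt{mb}\lesssim\sqrt{b\Psi}\le\Psi .
$$
Consider any $\theta$ with $F(\theta)\le F(\theta^\dagger)$. Cauchy–Schwarz and $M\lesssim\tau^2$ give
$$
E+\lambda R\lesssim\Psi+\tau^2+p/N .
$$
So $E+\lambda R\le e_0$ if $c_0$ is small.

Now take $x=y=\max\{1,(E+\lambda R)/\Psi\}$. By (A8) and Lemma 4(a) with small $\delta$, we get $x\lesssim1+x^{11/12}+x^{1/2}$. Therefore
$$
E+\lambda R\lesssim\Psi.\tag{A9}
$$

On this closed sublevel set, $\beta$, $\eta_k$ and $D^2\gamma_k$ are bounded. At least two of the $|\beta_j|$ exceed a positive constant, so $\gamma_k$ is bounded by (F1). The set is thus compact. Global minimizers exist, and they satisfy (A9).

**Lower bound.** We first prove that there are constants $\kappa,c>0$ with
$$
b\le\kappa\Psi\quad\Longrightarrow\quad\min F\le-c\Psi.\tag{A10}
$$
The small constants below are chosen in the order $\kappa_2,\kappa_1,\kappa$.

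*Case 1: $\tau^3\ge\kappa_1\Psi$.* Take an interval $I$ of length $\asymp\tau$, at distance $\asymp\tau$ from a zero of $f$, on which $|f|\le r\tau/2$. For small $\kappa$, we have $\theta^\dagger=\theta^0$ on $I$. Let $\omega$ be the bump on $I$, and let $0<a<1/2$. In $\theta^\dagger$, multiply $\beta$ by $1-a\omega$ and divide each $\gamma_k$ by $1-a\omega$.

The interactions do not change, and neither does the MCP of the multipliers, which is already maximal on $I$. The error $E$ rises by $O(a^2\tau^3)$. Since $\rho'\ge\tau/2$ on $[0,r\tau/2]$, the term $M$ falls by at least $ca\tau^3$. By (F4) and (A1), the new point has
$$
\lambda R\lesssim b+\lambda\tau^{-5}\lesssim b+\lambda b^{-5/3}\lesssim b .
$$
The noise term changes by $o(\Psi)$, by (A2). Hence
$$
F\le-(ca-Ca^2)\tau^3+C\sqrt{b\Psi}+o(\Psi).
$$
Taking $a$ small, and then $\kappa$ small, proves (A10) in this case.

Outside Case 1, $m\lesssim(\kappa_1+\kappa)\Psi$ and $\max(u,v)\ge\Psi/3$. The two remaining cases use a common construction.

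Start from $\theta^*(e,e/\lambda)$ with $e\ge b$, which (A1) permits. Let $I$ be an interval on which $1+\sum_k\gamma_k^{*2}\asymp G^2$. Place $d\ge\log^2p$ bumps $\omega_i$ on disjoint cells of $I$ of measure $\asymp|I|/d$. Adding $\omega_i$ to $\beta^*$ adds
$$
(\omega_i,\ \omega_i\odot\gamma_1^*,\ \dots,\ \omega_i\odot\gamma^*_q)
$$
to $\Delta$, and these $d$ vectors are orthogonal.

Add to $\Delta$ the vector of norm $a$ in the direction of the projection of $\xi$ on their span. By (A2), its inner product with $\xi$ is at least $c\nu a\sqrt d$. The corresponding change in $\beta^*$ has norm $O(a/G)$ and roughness $O(a^2G^{-2}(d/|I|)^4)$. With Lemma 4(b), this gives
$$
F\le C\Big\{e+a^2+\frac{\lambda a^2d^4}{G^2|I|^4}+\nu\sqrt{e\log p}+\sqrt{m(e+a^2)}\Big\}-c\nu a\sqrt d.\tag{A11}
$$

*Case 2: $u\ge\Psi/3$.* Take $e=b$ and a fixed interval $I$ away from the zeros of $f$, so that $G\asymp1$. Take $a=\kappa_2\sqrt u$ and $d\asymp\lambda^{-1/4}=Nu$. This is possible because $p^{1/4}\lesssim Nu\le p$. Then
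$$
F\le-(c\kappa_2-C\kappa_2^2)u+C\sqrt{(b+m)\Psi},
$$
which proves (A10).

*Case 3: $v\ge\Psi/3$.* Take $e=a^2=\kappa_2v$, which is at least $b$ for small $\kappa$, and put $B=e/\lambda$. Use the interval of Lemma 2, with $|I|\asymp e^{1/3}$ and $G^2=eB$. Take $d\asymp e^{1/3}\min(\sqrt B,p)$. The third term of (A11) is $O(\lambda B)=O(e)$, while
$$
\nu a\sqrt d\asymp e\min\{(v_1/e)^{1/12},(v_2/e)^{1/3}\}\ge\kappa_2^{-1/12}e .
$$
This also shows that $d\gtrsim Ne\gg\log^2p$, as required. Thus
$$
F\le(C-c\kappa_2^{-1/12})e+C\sqrt{m\Psi},
$$
which completes the proof of (A10).

Now suppose that a global minimizer has $E\le\delta\Psi$, for a small constant $\delta<\kappa$. By (A8), (A9) and Lemma 4(a),
$$
F(\hat\theta)\ge-C\delta^{3/8}\Psi .
$$
If $b\le\kappa\Psi$, this contradicts (A10) for small $\delta$.

If $b>\kappa\Psi$, apply Lemma 1 with $e=\delta\Psi$. Since $p^{-5/3}\le\delta\Psi<(\delta/\kappa)b$,
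$$
\lambda R\gtrsim\lambda B_*(\delta\Psi)\ge(\kappa/\delta)^{1/6}\lambda B_*(b)\ge\kappa^{7/6}\delta^{-1/6}\Psi .
$$
This contradicts (A9) for small $\delta$. ∎

### Proof of Theorem 2

For $e>0$, we have $b\le e$ exactly when
$$
\lambda\le\lambda(e):=\max(e^{11/3},e^{7/6}p^{-5/2}).
$$
Both $u$ and $v$ are nonincreasing in $\lambda$. At $\lambda=\lambda(e)$, we have $u\le e$ exactly when
$$
e\ge e_1:=\min(N^{-12/23},p^{15/31}N^{-24/31}).
$$
Likewise, $v\le e$ exactly when $e\ge\min\{N^{-1/2},p^{5/3}N^{-4/3},(p/N)^{3/2}\}$. The middle entry is at least the last, so this minimum equals
$$
e_2:=\min\{N^{-1/2},(p/N)^{3/2}\}.
$$
Thus $\min_{\lambda>0}\max(b,u,v)=e_*:=\max(e_1,e_2)$. Comparing exponents shows that the tabulated $\psi$ is $\min(p/N,e_*)$.

Global minimizers are stationary. If $\max(\tau,\lambda)>c_0$, Lemma 5(b) gives $E\gtrsim1$. If $\lambda<p^{-4}$, Lemma 5(c) gives $E\gtrsim p/N$. In all other cases, Theorem 1 gives $E\gtrsim e_*$. This proves the lower bound.

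For attainment, set $\lambda_1=0$. The least squares estimate almost surely has no zero main effect. It is therefore the minimizer at $\lambda=0$, and it has $E\lesssim\|\xi\|^2\lesssim p/N$. If $e_*\le p/N$, then $\lambda(e_*)\ge(Ne_*)^{-4}\ge p^{-4}$ and $\lambda(e_*)\to0$. Theorem 1 gives $E\lesssim e_*$ at this value of $\lambda$, which is the one tabulated. ∎

### Proof of Theorem 3

For the product criterion, define $R$ with $\eta_k$ in place of $\gamma_k$. In both cases of the theorem, $R(\theta^0)\lesssim1$, so $F(\theta^0)\lesssim N^{-4/5}$.

The bound of Lemma 3 is available in both cases, with no lower restriction on $e$. For the product criterion, it follows by applying (F1) and (A4) directly to every block.

Replace $\Psi$ by $N^{-4/5}+m$. Then $u,v\le\Psi$ and $N\Psi\ge p^{1/5}$, so (A8) holds whenever $x\Psi\le e_0$. The derivation of (A9), with $\theta^0$ in place of $\theta^\dagger$, gives the result. ∎

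### Proof of Theorem 4

Let $e$ be the stated minimum, and put $w=\max(e,1/p)\le p^{-1/2}$. We may assume that $E\le e$. Since $Ne\ge p^{19/43}$, the quantity $T$ of Lemma 5 is $O(\sqrt e)$.

Lemma 1, applied with error bound $w$, gives $R\gtrsim w^{-8/3}$. By Lemma 5(a), $\lambda\lesssim e^{1/2}w^{8/3}$. Hence
$$
1/h\gtrsim\min(p,\ e^{-1/8}w^{-2/3})\ge p^{1/3}.
$$
Lemma 5(c) therefore applies and gives
$$
E\gtrsim N^{-1}\min\{p,\ e^{-1/8}p^{2/3},\ e^{-19/24}\}\ge e .
$$
The last step uses $e\le p/N$, $e^{9/8}\le p^{2/3}/N$ and $e^{43/24}\le1/N$. ∎
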